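# A global duality gap estimate for semilinear elliptic tracking problems with nonnegative controls, and interior penalization without localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quadratic tracking for the equation $-\Delta y+\phi(y)=f+u$, with $u\ge0$ and with control and observation on the whole domain. This problem is nonconvex and can have local solutions that are not global. For $0\le\phi'\le L$, we prove that the duality gap estimate of convex programming still holds, up to a factor depending only on $L/\lambda$, where $\lambda$ is the first Dirichlet eigenvalue. In particular, every stationary point is globally optimal up to that factor, whatever the dimension, the data and the Tikhonov parameter $N$.

Suppose in addition that $n\le3$, that $\phi'$ is Lipschitz, and that the optimal value is below an explicit threshold independent of $N$. Then there is exactly one stationary point, and a damped Gauss–Newton method converges to it linearly from every starting point. For small barrier parameters, the logarithmic barrier problem also has exactly one stationary point, which satisfies explicit error bounds.

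Examples show that the factor must grow with $L/\lambda$, and that no factor independent of $N$ exists if the control also has an upper bound.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be a bounded domain with $\mathcal C^2$ boundary, let $f,\bar y\in L^2(\Omega)$ and let $N>0$. We study

$$
(\mathcal{CP}_0):\quad
\begin{cases}
\mathrm{Min}\ \ J_0(u):=\frac12\|y_u-\bar y\|^2+\frac N2\|u\|^2\quad\text{over } u\in\mathcal U_+:=L^2(\Omega;\mathbb R_+),\\[2pt]
-\Delta y_u+\phi(y_u)=f+u\ \text{ in }\Omega,\qquad y_u=0\ \text{ on }\partial\Omega .
\end{cases}
$$

The norm and scalar product of $L^2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $t_\pm:=\max\{\pm t,0\}$. Except in Theorem 9, we assume that

$$\phi\in\mathcal C^1(\mathbb R),\qquad 0\le\phi'\le L\quad\text{for some }L>0 .$$

The state $y_u$ then belongs to $\mathcal Y:=H^2\cap H^1_0$. We write $\mathcal V$ for the optimal value and $\lambda$ for the first Dirichlet eigenvalue of $-\Delta$, and we set

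$$\kappa:=L/\lambda,\qquad C_\kappa:=1+120\,\kappa(1+\kappa)^3 .$$

For $u\in\mathcal U_+$ and $p\in\mathcal Y$ define

$$
r(u,p):=-\Delta p+\phi'(y_u)p-(y_u-\bar y),
$$

$$
\gamma(u,p):=\int_\Omega\Big(\frac N2u^2+pu+\frac{p_-^2}{2N}\Big)dx=\langle p_+,u\rangle+\frac N2\Big\|u-\frac{p_-}N\Big\|^2,
$$

$$
\Gamma(u,p):=\gamma(u,p)+\tfrac12\|r(u,p)\|^2 .
$$

The adjoint state $p_u$ is the solution of $r(u,p_u)=0$, and we abbreviate $\Gamma(u):=\Gamma(u,p_u)$. A control is *stationary* if $u=(p_u)_-/N$, that is, if $\Gamma(u)=0$.

When $\phi$ is affine, $\Gamma$ is the duality gap, and $J_0(u)\le\mathcal V+\Gamma(u,p)$. This inequality underlies the global theory of barrier methods for convex problems. Our main result extends it to the nonconvex problem.

**Theorem 1 (Gap estimate).** *For every $u\in\mathcal U_+$ and every $p\in\mathcal Y$,*

$$J_0(u)\le C_\kappa\big(\mathcal V+\Gamma(u,p)\big). \tag{1}$$

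*In particular, every stationary control satisfies $J_0(u)\le C_\kappa\mathcal V$.*

No smallness is required of $\kappa$, the data or the control, and the constant does not depend on $N$.

**Earlier work.** Bonnans and Silva [4] studied interior penalties for $(\mathcal{CP}_0)$, following the linear-quadratic analysis of [3]. Because of the nonconvexity, they restrict the penalized problem to a ball around the unknown solution. Under strict complementarity and a second order condition, they obtain an asymptotic expansion. For the logarithmic barrier it gives errors $O(\sqrt\varepsilon)$ in the control and $O(\varepsilon)$ in the cost. Stationary points outside the ball are not covered.

Nonuniqueness does occur in semilinear tracking problems, as shown by Pighin [8] and by Christof and Hafemeyer [6]. Ahmad Ali, Deckelnick and Hinze [1, 2] prove that a given stationary point is globally optimal if its adjoint state is small enough. That test does not exclude other stationary points, and the threshold in [1] tends to zero with $N$. Chavent and Kunisch [5] exclude spurious local minima in nonlinear least squares by geometric conditions, which limit the size of the admissible set relative to the nonlinearity. We know of no earlier estimate like (1) for this problem.

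Section 2 introduces the penalized problem, without localization. Section 3 proves Theorem 1, also for parabolic and finite difference equations. It then deduces uniqueness and global convergence when $\mathcal V$ is small, $n\le 3$ and $\phi'$ is Lipschitz. Section 4 treats the logarithmic barrier and, for bounded data, nonlinearities such as $y^3$ in any dimension. Section 5 shows the limits of the result.

## 2. Penalized problem

For $\varepsilon>0$ consider

$$(\mathcal{CP}_\varepsilon):\qquad \mathrm{Min}\ \ J_\varepsilon(u):=J_0(u)-\varepsilon\int_\Omega\log u\,dx\quad\text{over }u\in\mathcal U_+ .$$

We call $u\in\mathcal U_+$ *stationary* for $(\mathcal{CP}_\varepsilon)$ if $(Nu+p_u)u=\varepsilon$ a.e.

**Proposition 2.** *For $\varepsilon\ge0$, problem $(\mathcal{CP}_\varepsilon)$ has a solution, and every solution is stationary. Every stationary point satisfies*

$$\Gamma(u)\le\varepsilon|\Omega|,\qquad 0\le u-(p_u)_-/N\le\sqrt{\varepsilon/N}\quad\text{a.e.} \tag{2}$$

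*Proof.* The tracking term is nonnegative, weakly sequentially continuous on $L^2$, and Gâteaux differentiable with gradient $p_u$. The rest of $J_\varepsilon$ is convex, lower semicontinuous and coercive. Hence a solution $u$ exists, and it minimizes

$$v\mapsto\int_\Omega\big(p_uv+\tfrac N2v^2-\varepsilon\log v\big)dx$$

over $\mathcal U_+$, the logarithm being omitted if $\varepsilon=0$. Pointwise minimization gives stationarity.

At a stationary point $Nu+p_u\ge0$. By convexity, $\gamma(u,p_u)\le\langle Nu+p_u,\,u-(p_u)_-/N\rangle\le\varepsilon|\Omega|$. Finally, $u-(p_u)_-/N$ is the smaller of the nonnegative numbers $u$ and $u+p_u/N$, whose product is $\varepsilon/N$. ∎

## 3. Gap estimate and global optimality

### 3.1. An inequality for pairs of functions

Let $u,v\in\mathcal U_+$ and $p\in\mathcal Y$, and put

$$e:=y_u-y_v,\qquad c_1:=\phi'(y_u),\qquad c_2:=\int_0^1\phi'(y_v+te)\,dt. \tag{3}$$

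Then $-\Delta e+c_2e=u-v$. With $r=r(u,p)$, Green's formula gives

$$\langle y_u-\bar y,e\rangle=\langle p,u-v\rangle+\langle(c_1-c_2)p,e\rangle-\langle r,e\rangle .$$

Expanding the cost, we obtain

$$J_0(u)-J_0(v)=\gamma(u,p)-\gamma(v,p)-\langle r,e\rangle-\tfrac12\|e\|^2+\langle(c_1-c_2)p,e\rangle. \tag{4}$$

The last term carries all the nonconvexity.

The reason it can be controlled is easiest to see, formally, at a stationary point with $N=0$. There $p\ge0$. On $\{p>0\}$ the control $u$ vanishes, so $e$ is a subsolution. On $\{p=0\}$ the adjoint state is at its minimum, so $y_u-\bar y=-\Delta p\le0$. A maximum principle should therefore bound $e_+$, and the positivity of $p$ should then bound $e_-$. The next lemma makes this quantitative in $L^2$, uniformly in $N=\tau^2$.

**Lemma 3.** *Let $\tau>0$, let $c_1,c_2:\Omega\to[0,L]$ be measurable, and let $e,p\in\mathcal Y$. Define*

$$\xi:=-\Delta e+c_2e,\qquad h:=-\Delta p+c_1p-e,\qquad m:=p_-/\tau,\qquad g:=\tau\xi-m,$$

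$$Y:=\big(\|g\|^2+\|h\|^2+\langle p_+,\xi_+\rangle\big)^{1/2} .$$

*Then $L\langle|p|,|e|\rangle\le30\,\kappa(1+\kappa)^3\,Y^2$.*

*Proof.* Put $K:=1+\kappa$, $Z:=(\|e\|^2+\|m\|^2)^{1/2}$ and $E:=L\langle|p|,|e|\rangle$.

We use four $\mathcal C^1$, piecewise quadratic functions $\Phi(e,p)$. Their partial derivatives $\Phi_e,\Phi_p$ are Lipschitz and vanish at the origin, so their compositions with $(e,p)$ lie in $H_0^1$. Testing the two equations with them gives

$$\int_\Omega\big(\nabla e\cdot\nabla\Phi_e-\nabla p\cdot\nabla\Phi_p\big)dx\ \le\ \langle\xi-c_2e,\Phi_e\rangle-\langle e+h-c_1p,\Phi_p\rangle. \tag{5}$$

Equality holds here, but only the inequality will be used. Recall that two $H^1$ functions have the same gradient a.e. on the set where they coincide.

*Step 1: the negative part of $p$.* Take $\Phi=\frac\tau2(e^2-m^2)$, so that $\Phi_e=\tau e$ and $\Phi_p=m$. Since $\tau\xi=m+g$, the two terms $\langle m,e\rangle$ in (5) cancel. The terms containing $c_1$ and $c_2$ are nonpositive. Therefore

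$$\tau\big(\|\nabla e\|^2+\|\nabla m\|^2\big)\le\langle g,e\rangle-\langle h,m\rangle\le YZ .$$

Poincaré's inequality gives $\tau\lambda Z\le Y$. Hence

$$\tau\|\nabla e\|^2\le YZ,\qquad L\|p_-\|\le L\tau Z\le\kappa Y. \tag{6}$$

*Step 2: the positive part of $e$.* Take

$$
\Phi(e,p)=\begin{cases}\dfrac1{2L}\big(e_+^2-(e-Lp)_+^2\big),&p\ge0,\\[8pt]\dfrac\tau2\big(e_+^2-(e-p/\tau)_+^2\big),&p\le0 .\end{cases}
$$

The two expressions and their first derivatives agree at $p=0$. Define

$$k:=\min\{e_+,Lp_+\},\qquad j:=(e+m)_+-e_+,\qquad\sigma:=(e-Lp_++m)_+ .$$

Then $\Phi_e=k/L-\tau j$ and $\Phi_p=\sigma$. Moreover $0\le j\le\min\{m,\sigma\}$ and $e_+\le k+\sigma$. The integrand on the left of (5) takes the following values.

| Region | $\Phi_e$ | $\Phi_p$ | Integrand |
|---|---|---|---|
| $p>0,\ e\le0$ | $0$ | $0$ | $0$ |
| $p>0,\ 0<e\le Lp$ | $e/L$ | $0$ | $\lvert\nabla e\rvert^2/L$ |
| $p>0,\ e>Lp$ | $p$ | $e-Lp$ | $L\lvert\nabla p\rvert^2$ |
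| $p\le0,\ e>0$ | $p$ | $e+m$ | $\tau\lvert\nabla m\rvert^2$ |
| $p\le0,\ -m<e\le0$ | $-\tau(e+m)$ | $e+m$ | $\tau\lvert\nabla m\rvert^2-\tau\lvert\nabla e\rvert^2$ |
| $p\le0,\ e\le-m$ | $0$ | $0$ | $0$ |

In every region it is at least $|\nabla k|^2/L-\tau|\nabla e|^2$.

Let $I$ be the integrand on the right of (5). On $\{p>0\}$ we have $j=0$, $0\le k/L\le p$, $ek\ge0$ and $(e-c_1p)\sigma\ge\sigma^2$. Thus

$$I\le p_+\xi_+-\sigma^2+|h|\sigma\qquad\text{on }\{p>0\}.$$

On $\{p\le0\}$ we have $k=0$ and

$$I=-(mj+e\sigma)-gj-h\sigma+\tau c_2ej+c_1p\sigma .$$

Here $c_1p\sigma\le0$ and $\tau c_2ej\le Lp_-e_+\le Lp_-\sigma$. If $e\le0$, then $j=\sigma$ and $mj+e\sigma=\sigma^2$. If $e>0$, then $j=m$, $\sigma=e+m$ and $mj+e\sigma=\sigma^2-em\ge\frac34\sigma^2$. Thus

$$I\le-\tfrac34\sigma^2+\big(|g|+|h|+Lp_-\big)\sigma\qquad\text{on }\{p\le0\}.$$

Inserting these bounds in (5) and using (6), we get

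$$\frac1L\|\nabla k\|^2+\frac34\|\sigma\|^2\le Y^2+(\sqrt2+\kappa)Y\|\sigma\|+YZ .$$

The inequalities of Poincaré and Young give

$$\frac1\kappa\|k\|^2+\frac12\|\sigma\|^2\le\big(1+(\sqrt2+\kappa)^2\big)Y^2+YZ\le3K^2Y^2+YZ .$$

Since $(\|k\|+\|\sigma\|)^2\le(\kappa+2)\big(\frac1\kappa\|k\|^2+\frac12\|\sigma\|^2\big)$, it follows that

$$\|e_+\|^2\le6K^3Y^2+2KYZ. \tag{7}$$

*Step 3: the positive part of $p$.* The choice $\Phi=-\frac12p_+^2$ gives $\lambda\|p_+\|^2\le\langle e+h,p_+\rangle$. Writing $|e|=2e_+-e$, we deduce

$$\langle p_+,|e|\rangle\le\langle p_+,2e_++h\rangle-\lambda\|p_+\|^2\le\frac{\|2e_++h\|^2}{4\lambda}\le\frac5{4\lambda}\big(\|e_+\|^2+Y^2\big).$$

By (6), $L\langle p_-,|e|\rangle\le\kappa YZ$. Together with (7), this yields

$$E\le\kappa\big(9K^3Y^2+\tfrac72KYZ\big). \tag{8}$$

*Step 4: conclusion.* Take $\Phi=ep$. The left side of (5) vanishes, and

$$\langle\xi,p\rangle\le\langle\xi_+,p_+\rangle-\|m\|^2-\langle g,m\rangle .$$

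Hence $Z^2\le Y^2+YZ+E$. By (8),

$$Z^2\le9K^4Y^2+\tfrac72K^2YZ,$$

which implies $Z\le6K^2Y$. Substituting in (8) gives $E\le30\kappa K^3Y^2$. ∎

The choice $\Phi=ep$ is the usual duality computation, used for instance in [1] and in the uniqueness argument of Lasry and Lions [7]. The new ingredient is the function of Step 2, which couples truncations of the state and of the adjoint state.

### 3.2. Proof of Theorem 1

Fix $v\in\mathcal U_+$ and apply Lemma 3 with $\tau=\sqrt N$ and the functions (3). Then

$$\xi=u-v,\qquad h=y_v-\bar y+r,\qquad g=\tau(u-p_-/N)-\tau v .$$

Since $u,v\ge0$, we have $\xi_+\le u$. Therefore

$$Y^2\le2\|y_v-\bar y\|^2+2N\|v\|^2+2\|r\|^2+2N\|u-p_-/N\|^2+\langle p_+,u\rangle\le4\big(J_0(v)+\Gamma(u,p)\big).$$

In (4) we use $\gamma(v,p)\ge0$, $|c_1-c_2|\le L$ and $-\langle r,e\rangle-\frac12\|e\|^2\le\frac12\|r\|^2$. This gives

$$J_0(u)-J_0(v)\le\Gamma(u,p)+120\,\kappa(1+\kappa)^3\big(J_0(v)+\Gamma(u,p)\big).$$

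Taking the infimum over $v$ proves (1). ∎

### 3.3. Other state equations

**Proposition 4.** *Theorem 1 holds, with the same formula for $C_\kappa$, in the following two settings.*

(i) *The state solves $\partial_ty-\Delta y+\phi(y)=f+u$ in $Q=\Omega\times(0,T)$, with zero lateral values and a given initial value in $H_0^1$. The data and controls lie in $L^2(Q)$, and all integrals are over $Q$. The function $p\in L^2(0,T;\mathcal Y)\cap H^1(0,T;L^2)$ satisfies $p(T)=0$, and $r(u,p)$ contains the extra term $-\partial_tp$. In particular, the constant does not depend on $T$.*

(ii) *The operator $-\Delta$ is replaced by the $(2n+1)$-point difference operator on a finite set of grid points, with zero values outside. Integrals are grid sums, and $\lambda$ is the smallest eigenvalue of this operator.*

*Proof.* Identity (4) holds in both settings, so we only need to check the uses of (5).

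(i) Since $e(0)=0$ and $p(T)=0$, the right side of (5) exceeds the left side by

$$\int_Q\partial_t\big(\Phi(e,p)\big)\,dx\,dt=\int_\Omega\big(\Phi(e(T),0)-\Phi(0,p(0))\big)dx .$$

This is nonnegative, because each of the four functions satisfies $\Phi(\cdot,0)\ge0\ge\Phi(0,\cdot)$.

(ii) The left side of (5) becomes a positive multiple of the sum over edges of $[e][\Phi_e]-[p][\Phi_p]$, where brackets denote increments. Interpolate $e$ and $p$ affinely along an edge parametrized by $[0,1]$. The edge term equals $\int_0^1(e'\Phi_e'-p'\Phi_p')\,dt$, and the pointwise computations above apply to this integrand.

By Jensen's inequality, the edge terms in Steps 1 to 4 are at least

$$\tau[e]^2+\tau[m]^2,\qquad [k]^2/L-\tau[e]^2,\qquad [p_+]^2,\qquad 0,$$

respectively. These are the bounds that were used. ∎

### 3.4. Uniqueness and global convergence

We return to the elliptic problem and introduce an additional hypothesis.

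**(A)** $n\le3$, and $\phi'$ is Lipschitz with constant $M>0$.

For $n\le3$ there is a constant $S=S(\Omega)$ such that, for every bounded $c\ge0$, the solution $z\in\mathcal Y$ of $-\Delta z+cz=w$ satisfies

$$\|z\|_\infty\le S\|w\|,\qquad\|z\|\le S\|w\|_1. \tag{9}$$

The first bound follows from $|z|\le(-\Delta)^{-1}|w|$ and $H^2\subset L^\infty$. The second follows by duality. Set

$$B:=MS,\qquad\delta:=\frac1{16\,C_\kappa B^2}.$$

The threshold $\delta$ does not depend on $N$, $f$ or $\bar y$.

**Theorem 5.** *Assume (A) and $\mathcal V\le\delta$. If $u\in\mathcal U_+$ and $\Gamma(u)\le\delta$, then $M\|p_u\|_\infty\le\frac12$ and, for all $v\in\mathcal U_+$,*

$$J_0(v)\ge J_0(u)+\langle Nu+p_u,v-u\rangle+\tfrac N2\|v-u\|^2+\tfrac14\|y_v-y_u\|^2. \tag{10}$$

*Consequently $(\mathcal{CP}_0)$ has exactly one stationary control $u_0$. With $y_0:=y_{u_0}$,*

$$J_0(v)\ge\mathcal V+\tfrac N2\|v-u_0\|^2+\tfrac14\|y_v-y_0\|^2\qquad\text{for all }v\in\mathcal U_+. \tag{11}$$

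*Proof.* Theorem 1 gives $\|y_u-\bar y\|^2\le4C_\kappa\delta=1/(4B^2)$. By (9), $M\|p_u\|_\infty\le\frac12$.

We now absorb the remainder in (4), as is done in [1]. Since $|c_1-c_2|\le\frac M2|e|$, every $p\in\mathcal Y$ with $M\|p\|_\infty\le\frac12$ satisfies

$$J_0(u)-J_0(v)\le\gamma(u,p)-\gamma(v,p)-\langle r,e\rangle-\tfrac14\|e\|^2. \tag{12}$$

For $p=p_u$ this is (10). If $u$ is stationary, then $\langle Nu+p_u,v-u\rangle\ge0$, so $u$ is a strict global minimizer. Uniqueness and (11) follow, and existence is given by Proposition 2. ∎

The condition $\mathcal V\le\delta$ holds as soon as some $v\ge0$ satisfies $\|y_v-\bar y\|^2\le\delta$ and $N\|v\|^2\le\delta$. It therefore covers, for small $N$, all targets in a tube of fixed width around the unbounded set of attainable states.

The freedom to choose $p$ in Theorem 1 also gives a global convergence rate. For $u\in\mathcal U_+$, let $z_w\in\mathcal Y$ solve $-\Delta z_w+\phi'(y_u)z_w=w$. Let $\hat u$ solve the convex problem

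$$\mathrm{Min}\ \ Q_u(v):=\tfrac12\|y_u+z_{v-u}-\bar y\|^2+\tfrac N2\|v\|^2\quad\text{over }v\in\mathcal U_+ .$$

The damped Gauss–Newton iteration is

$$u^{i+1}=u^i+t_i(\hat u^i-u^i),\qquad t_i:=\frac1{\max\{1,\,2B\sqrt{2J_0(u^i)}\}} .$$

**Corollary 6 (Global convergence).** *Assume (A). For every $u^0\in\mathcal U_+$,*

$$J_0(u^i)\le C_\kappa\mathcal V+\Big(1-\frac{t_0}{4C_\kappa}\Big)^iJ_0(u^0).$$

*If moreover $\mathcal V\le\delta$, then $u^i\to u_0$ in $L^2$ and*

$$J_0(u^i)-\mathcal V\le\Big(1-\frac{t_0}{8C_\kappa}\Big)^i\big(J_0(u^0)-\mathcal V\big).$$

*For $u^0=0$, both contraction factors are independent of $N$.*

*Proof.* Consider one step from $u$, with step size $t$. We may assume $X:=\sqrt{2J_0(u)}>0$. Put $z:=z_{\hat u-u}$, and let $\hat p\in\mathcal Y$ solve

$$-\Delta\hat p+\phi'(y_u)\hat p=y_u+z-\bar y .$$

Then $r(u,\hat p)=z$, and the optimality of $\hat u$ gives $\hat u=\hat p_-/N$. Since $\langle y_u+z-\bar y,z\rangle=\langle\hat p,\hat u-u\rangle$, we find

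$$G:=J_0(u)-Q_u(\hat u)=\tfrac12\|z\|^2+\gamma(u,\hat p)=\Gamma(u,\hat p).$$

Write the state of $u^+:=u+t(\hat u-u)$ as $y_u+tz+\eta$. For some bounded $c\ge0$,

$$-\Delta\eta+c\eta=-\big(\phi(y_u+tz)-\phi(y_u)-t\phi'(y_u)z\big).$$

By (9), $\|\eta\|\le\frac B2t^2\|z\|^2\le Bt^2G$. By convexity, $Q_u(u^+)\le J_0(u)-tG$. The triangle inequality and $Bt\le1/(2X)$ now give

$$\sqrt{2J_0(u^+)}\le\sqrt{X^2-2tG}+Bt^2G\le X-\frac{tG}{2X}.$$

Hence $J_0(u^+)\le J_0(u)-tG/4$. The costs are nonincreasing, so $t_i\ge t_0$. Theorem 1 gives $G\ge J_0(u)/C_\kappa-\mathcal V$, and the first estimate follows by induction.

Now suppose $\mathcal V\le\delta$. We claim that $J_0(u)-\mathcal V\le2C_\kappa G$, an inequality of the type introduced by Polyak [9]. If $G\ge\delta$, it follows from (1).

If $G<\delta$, then $\|y_u+z-\bar y\|^2\le2J_0(u)\le4C_\kappa\delta$, so $M\|\hat p\|_\infty\le\frac12$. By (12),

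$$J_0(u)-\mathcal V\le\gamma(u,\hat p)+\|z\|^2\le2G .$$

This proves the claim, and with it the second estimate. Convergence of the controls follows from (11). ∎

## 4. Logarithmic barrier

The next theorem gives the orders $O(\sqrt\varepsilon)$ and $O(\varepsilon)$ of [4] under the condition $\mathcal V\le\delta$. It assumes no localization, strict complementarity or second order condition. We write $y_\varepsilon$ and $p_\varepsilon$ for the state and adjoint state of $u_\varepsilon$.

**Theorem 7 (Error bounds).**

(i) *For every $\varepsilon>0$, every stationary point $u_\varepsilon$ of $(\mathcal{CP}_\varepsilon)$ satisfies $J_0(u_\varepsilon)\le C_\kappa(\mathcal V+\varepsilon|\Omega|)$.*

(ii) *Assume (A), $\mathcal V\le\delta$ and $0<\varepsilon|\Omega|\le\delta$. Then $(\mathcal{CP}_\varepsilon)$ has exactly one stationary point, which is its global solution, and*

$$J_0(u_\varepsilon)-\mathcal V+\tfrac14\|y_\varepsilon-y_0\|^2+\tfrac N2\|u_\varepsilon-u_0\|^2\le\varepsilon|\Omega|, \tag{13}$$

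$$\|p_\varepsilon-p_0\|_\infty\le3S\sqrt{\varepsilon|\Omega|},\qquad\|u_\varepsilon-u_0\|_\infty\le\sqrt{\frac\varepsilon N}+\frac{3S}N\sqrt{\varepsilon|\Omega|}. \tag{14}$$

*Proof.* Part (i) follows from (1) and (2).

For (ii), estimate (2) shows that (10) applies to every stationary point $u$ of $(\mathcal{CP}_\varepsilon)$, and $Nu+p_u=\varepsilon/u$. If $u$ and $v$ are two such points, adding the two inequalities gives

$$0\ge\varepsilon\int_\Omega\Big(\frac vu+\frac uv-2\Big)dx+N\|u-v\|^2 .$$

Thus $u=v$. By Proposition 2, this point exists and is the global solution.

Taking $v=u_0$ in (10) gives (13), because $\langle\varepsilon/u_\varepsilon,u_0-u_\varepsilon\rangle\ge-\varepsilon|\Omega|$. Finally,

$$\big(-\Delta+\phi'(y_\varepsilon)\big)(p_\varepsilon-p_0)=y_\varepsilon-y_0-\big(\phi'(y_\varepsilon)-\phi'(y_0)\big)p_0 .$$

Since $M\|p_0\|_\infty\le\frac12$, the right side has norm at most $\frac32\|y_\varepsilon-y_0\|\le3\sqrt{\varepsilon|\Omega|}$. Now (9) and (2) give (14). ∎

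For bounded data, we can remove the global Lipschitz conditions and the restriction $n\le3$. The tool is a pointwise version of Step 1 of Lemma 3, in the manner of Kato's inequality. Let $\zeta\in\mathcal Y$ solve $-\Delta\zeta=1$.

**Lemma 8.** *Let $b>0$, $\|f\|_\infty\le b$, $\|\bar y\|_\infty\le b$ and $0\le\varepsilon\le N$. Put $F:=b+|\phi(b)|+1$. The state $y$ and adjoint state $p$ of any stationary point of $(\mathcal{CP}_\varepsilon)$ satisfy*

$$\big((y-b)^2+p_-^2/N\big)^{1/2}\le b+F\zeta\qquad\text{a.e.}$$

*Proof.* Let $\tau=\sqrt N$, $m=p_-/\tau$, $W=(y-b,m)$ and $\rho=|W|$. The function $\psi:=(\rho-b-F\zeta)_+$ belongs to $H_0^1$, satisfies $\psi\le\rho$, and vanishes where $\rho\le b$. Hence both components of $\psi W/\rho$ belong to $H_0^1$.

By (2), $u=m/\tau+d$ with $0\le d\le1$. The state equation and the monotonicity of $\phi$ give

$$\int_\Omega\nabla y\cdot\nabla\frac{\psi(y-b)}\rho\,dx\le\int_\Omega\Big(\frac{m(y-b)}{\tau\rho}+F\Big)\psi\,dx .$$

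On $\{m>0\}$ we have $y-\bar y-\phi'(y)p\ge y-b$. The adjoint equation therefore gives

$$\int_\Omega\nabla m\cdot\nabla\frac{\psi m}\rho\,dx\le-\int_\Omega\frac{m(y-b)}{\tau\rho}\,\psi\,dx .$$

The two integrands on the left add up to

$$\nabla\rho\cdot\nabla\psi+\frac\psi\rho\big(|\nabla W|^2-|\nabla\rho|^2\big)\ge\nabla\rho\cdot\nabla\psi .$$

Thus $\int\nabla\rho\cdot\nabla\psi\le F\int\psi=F\int\nabla\zeta\cdot\nabla\psi$. This says that $\|\nabla\psi\|^2\le0$, so $\psi=0$. ∎

**Theorem 9.** *Let $n$ be arbitrary, and let $\phi\in\mathcal C^2(\mathbb R)$ be nondecreasing, not necessarily Lipschitz. Let $b>0$ be an upper bound for $\|f\|_\infty$ and $\|\bar y\|_\infty$. Take the controls in $L^s(\Omega;\mathbb R_+)$, where $2\le s<\infty$ and $s>n/2$. There exist $C',\delta'>0$, depending only on $\Omega,\phi,b,s$, such that the following hold for all $N>0$ and $0\le\varepsilon\le N$.*

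(i) *Every stationary point $u$ of $(\mathcal{CP}_\varepsilon)$ satisfies $J_0(u)\le C'(\mathcal V+\varepsilon|\Omega|)$.*

(ii) *If $\mathcal V+\varepsilon|\Omega|\le\delta'$, then $(\mathcal{CP}_\varepsilon)$ has exactly one stationary point $u_\varepsilon$. The control $u_0$ is the global solution of $(\mathcal{CP}_0)$, and (13) holds.*

*Proof.* Put $R_0:=2b+F\|\zeta\|_\infty$. For $R\ge R_0$, let $\phi_R$ be the $\mathcal C^1$ function that equals $\phi$ on $[-R,R]$ and is affine on each remaining half-line. Consider the problems with nonlinearity $\phi_R$ and controls in $\mathcal U_+$.

By Lemma 8 and (2), their stationary controls are bounded, and the corresponding states satisfy $|y|\le R_0$. These controls are therefore stationary for the original problem. Conversely, a control in $L^s$ has a bounded state, so its state, adjoint state and cost are unchanged by truncation at a large $R$.

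It follows that all these problems have the same stationary points. They also have the same value $\mathcal V$. Indeed, by Proposition 2, each truncated value is the minimum of $J_0$ over the common stationary set for $\varepsilon=0$. Theorem 1 and (2), applied to $\phi_{R_0}$, now prove (i).

For (ii), let $M>0$ be a Lipschitz constant of $\phi_{R_0}'$. At a stationary point, the maximum principle and the embedding $W^{2,s}\subset L^\infty$ give

$$\|p_u\|_\infty\le S_s\|y_u-\bar y\|_s\le S_s(R_0+b)^{1-2/s}\big(2J_0(u)\big)^{1/s},$$

where $S_s$ depends only on $\Omega$ and $s$. By (i), we have $M\|p_u\|_\infty\le\frac12$ if $\delta'$ is small enough. This bound is all that is needed for (12) and (10). The proofs of uniqueness and of (13) then apply without change. ∎

## 5. Examples

The first example shows that the factor in (1) must grow with $\kappa$. It also shows that the condition on $\mathcal V$ in Theorem 5 cannot be dropped.

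**Proposition 10.** *Let $\phi$ vanish near $0$, with $0\le\phi'\le L$ and $\phi(t)/t\to L$ as $t\to-\infty$. Let $N=1/(\lambda(\lambda+L))$. For every $\beta<(2+\kappa)/4$, there are data for which $(\mathcal{CP}_0)$ has a stationary point $u$ with $J_0(u)>\beta\,\mathcal V$. This point is a strict local solution in $L^s$ for $s\ge2$, $s>n/2$.*

*Proof.* Let $\theta>0$ be the first eigenfunction, with $\|\theta\|=1$. For $a>0$ take $f=-a\theta$, $\bar y=aN\lambda\theta$ and $u=a\theta$. Then $y_u=0$ and $p_u=-Nu$. So $u$ is stationary, and

$$J_0(u)=\tfrac12a^2N(1+N\lambda^2).$$

Near $u$ in $L^s$ the states are uniformly small, so $J_0$ is a strictly convex quadratic there. Hence $u$ is a strict local solution.

The function $y=-a\theta/(\lambda+L)$ is the state of $v=\phi(y)-Ly\ge0$. By dominated convergence, $\|v\|=o(a)$ as $a\to\infty$. Therefore $J_0(v)=2a^2/(\lambda+L)^2+o(a^2)$, and $J_0(u)/J_0(v)\to(2+\kappa)/4$. ∎

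The best constant in (1) thus grows at least like $\kappa$ and at most like $\kappa^4$. We do not determine its exact order.

The second example shows that the constraint being one-sided matters. Under the constraints $0\le u\le a$, stationarity means $u=\min\{a,(p_u)_-/N\}$.

**Proposition 11.** *There exist a disc $\Omega\subset\mathbb R^2$, a nonlinearity $\phi=L\tanh$, a target $\bar y$ and constants $a,c_0>0$ with the following property. For every small $N>0$, there is $f\in L^\infty$ such that the problem with constraints $0\le u\le a$ has optimal value at most $\frac12Na^2|\Omega|$, and has a stationary point of cost at least $c_0$.*

*Proof.* Let $\omega^\pm$ be the closed discs of radius $\frac12$ centered at $(\pm1,0)$, and put $\xi:=\mathbf 1_{\omega^+}-\mathbf 1_{\omega^-}$. We construct an adjoint state whose sign is opposite to that of $\xi$ on both discs.

*Step 1: geometry.* Let $\Omega$ be the disc of radius $R$ centered at $0$, and let $e_R\in\mathcal Y$ solve $-\Delta e_R=\xi$. This function is odd in $x_1$, even in $x_2$, and has the sign of $x_1$. As $R\to\infty$, $|e_R|$ increases to $|e_\infty|$, where $e_\infty$ is the logarithmic potential of $\xi$. The function $e_\infty$ is bounded and is comparable to $x_1/|x|^2$ at infinity.

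Let $D\subset\{x_1<2\}$ be a smooth connected open set such that:

- $D$ contains $\omega^+$ and the half-plane $H=\{x_1<-3\}$;
- $D$ coincides with $H$ outside a bounded set;
- $\overline D$ and $-\overline D$ are disjoint.

For instance, join $H$ to a neighborhood of $\omega^+$ by a thin channel along the broken line through $(-3,2)$, $(1,2)$ and $(1,0)$.

Let $q_R\in H_0^1(D\cap\Omega)$ solve $-\Delta q_R=e_R$, and consider its Green representation at $x\in\omega^+$. The contribution of $(e_R)_+$ stays bounded, because $D\cap\{x_1>0\}$ is bounded. The contribution of $(e_R)_-$ increases to

$$\int_DG_D(x,z)\,(e_\infty)_-(z)\,dz .$$

Fix $x'\in H$. Harnack's inequality and domain monotonicity give $G_D(x,z)\ge c\,G_H(x',z)$ for large $z\in H$, with $c>0$. In a sector around the negative $x_1$-axis, both factors of the integrand are therefore at least a multiple of $1/|z|$. The integral is infinite. By monotonicity and the compactness of $\omega^+$, we can fix a large $R$ such that $q_R<0$ on $\omega^+$.

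*Step 2: the linearized equation.* Put $O:=(D\cup-D)\cap\Omega$, a Lipschitz open set. As $L\to\infty$, the solution $q\in\mathcal Y$ of

$$-\Delta q+L\mathbf 1_{\Omega\setminus O}\,q=e_R$$

converges weakly in $H_0^1$ to the solution of the Dirichlet problem on $O$. That solution is the extension of $q_R$ which is odd under $x\mapsto-x$. The difference is harmonic in $O$, so the convergence is uniform on $\omega^\pm$. Fix $L$ such that $q<0$ on $\omega^+$ and $q>0$ on $\omega^-$.

Let $\phi=L\tanh$, and choose a smooth function $\chi$ that is positive in $O$ and zero elsewhere. As $t\to\infty$, $\phi'(t\chi)\to L\mathbf 1_{\Omega\setminus O}$ boundedly and pointwise. By (9), we can fix $y=t\chi$ such that the solution of $-\Delta q+\phi'(y)q=e_R$ has the same strict signs on $\omega^\pm$.

*Step 3: the data.* For $a>0$, let $\bar y\in\mathcal Y$ solve

$$-\Delta\bar y+\phi(\bar y)=-\Delta y+\phi(y)-a\xi .$$

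Since $\phi$ is bounded, $(y-\bar y)/a\to e_R$ in $L^2$ as $a\to\infty$. By (9), we can fix $a$ such that the solution $p\in\mathcal Y$ of $-\Delta p+\phi'(y)p=y-\bar y$ is negative on $\omega^+$ and positive on $\omega^-$.

Put $u:=\min\{a,p_-/N\}$ and $f:=-\Delta y+\phi(y)-u$. Then $u$ is stationary, and its cost is at least $c_0:=\frac12\|y-\bar y\|^2>0$. For small $N$, we have $u=a$ on $\omega^+$ and $u=0$ on $\omega^-$. Hence $v:=u-a\xi$ satisfies $0\le v\le a$. Its state is $\bar y$, so its cost is at most $\frac12Na^2|\Omega|$. ∎
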